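# NEAR-OPTIMAL FIXED-BUDGET JUDGES FOR UNKNOWN STATIONARY GENERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In agentic pure exploration, a generator offers $N$ actions per round and a judge evaluates one of them. The known guarantee is optimal only for the hardest reward class and generator with a given eluder dimension and coverage. We ask whether a judge that is not told the generator can match the best judge designed for the actual class and generator.

We show that it nearly can, for every class of $M$ reward models, given Gaussian noise, i.i.d. lists, and an unrestricted final recommendation. Suppose that some judge knowing the generator has error at most $\delta$ under every model after $n$ rounds. For any fixed $\eta\in(0,1/2)$ and any budget $T\ge C_\eta n$, our judge has error at most $\delta^{1-\eta}\exp(C_\eta\Lambda n/T)$, where $\Lambda$ is polylogarithmic in $M,N,T$. Both judges receive the same offline data, and no proposed action ever has to recur. The proof rests on a simulation theorem for adaptive experiments that preserves exponentially small error probabilities.

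This judge is not computationally efficient. When the recommendation must be an executed action, we give an explicit rate that determines the optimal error exponent within a factor $O(\log M)$, and a polynomial-time judge that comes within this factor. Lower bounds show that a logarithmic overhead is needed at constant error, and that the first guarantee fails for executed-only recommendations and for arbitrary history-dependent generators.

## 1 INTRODUCTION

In fixed-budget pure exploration, a learner spends $T$ noisy evaluations and then recommends one action. Anonymous (2027) introduced an agentic version of this problem. A black-box generator decides which actions are available in each round, a judge chooses among them, and a class $\mathcal F$ of $M$ reward models links the observations to each other and to offline data. Their optimistic judge has error at most $(M+1)\exp(-pT\epsilon^2/(128d))$. Here $d$ is the eluder dimension, and each list contains an $\epsilon/2$-optimal action with probability at least $p$. They also construct a class and a generator for which this exponent has the right order.

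Such a result says little about other classes and generators. The value of a generator depends on which disagreements between models its lists can resolve, and $p$ and $d$ do not record this. Section 3.3 gives an instance where optimism needs exponentially more rounds than necessary. The natural benchmark is the best judge for the class, offline design, and generator at hand.

That benchmark has an advantage, because it knows which actions will be offered later and can commit early to a candidate that it will be able to verify. A black-box judge has only a sample of past lists. The action space is huge, so the sample does not estimate the list distribution, and the actions in it may never return.

We show that this advantage is small. Our judge picks a hypothetical generator and an almost optimal judge for it, and runs that judge in a simulation. The real rounds are spent making the simulated rewards accurate where they will be used.

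**Contributions.** All results concern finite classes and Gaussian noise.

- For i.i.d. lists and unrestricted recommendations, we prove an oracle inequality against the best generator-aware judge (Theorem 3.1). It holds for every class and every bounded loss. Up to the power $1-\eta$ on the error, the budget overhead is polylogarithmic at constant error and constant at high confidence.
- We prove that an inequality between one-round *disagreement profiles* is enough for one generator to simulate any adaptive experiment run on another (Theorem 3.2).
- For i.i.d. lists and executed-only recommendations, we determine the optimal error exponent within $O(\log M)$, using a polynomial-time judge (Theorems 3.4 and 4.1).
- We show that a logarithmic overhead, the unrestricted output, and a restriction on history dependence are each necessary in Theorem 3.1 (Theorem 4.2).

**Related Work.** Fixed-budget optimality at every reward function simultaneously is impossible in general (Carpentier & Locatelli, 2016; Degenne, 2023). Our benchmark is therefore worst-case over $\mathcal F$, and specific to $\mathcal F$ and the generator. Decision-estimation coefficients bound minimax risk from both sides, at radii separated by a factor involving $\log M$ (Foster et al., 2023b; Chen & Rakhlin, 2025). When the final loss is hidden and observation laws are general, no coefficient of that kind is tight (Foster et al., 2023a). Our main theorem compares with the optimal judge directly.

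Random action sets of unknown law have been studied for linear rewards (Zanette et al., 2021; Hanna et al., 2023), and Li et al. (2022) give instance-optimal PAC algorithms for contextual bandits. These works concern policy value or regret. Closest in motivation, Dughmi et al. (2026) compete with a distribution-aware policy in generate-and-verify search. Their objective is the expected cost of obtaining a positive verifier label, and their benchmark also knows the success probabilities.

Theorem 3.2 belongs to the comparison of experiments (Blackwell, 1953; Le Cam, 1964). Mu et al. (2021) compare repeated two-state experiments through Rényi divergences, whereas our experiments are adaptive and have many states. The proofs use tempered posteriors (Zhang, 2006), multiplicative weights (Arora et al., 2012), and Maurey sparsification (see Zhang, 2002). The executed-only judge adapts the halving strategy of Hegedűs (1995), and its rate is related to the characteristic time of Degenne & Koolen (2019).

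## 2 PRELIMINARIES

**Notations.** We write $\Delta(S)$ for the distributions on $S$ and $(x)_+=\max\{x,0\}$. Throughout,
$$\Lambda=\log(2M)\log(2NT)\log(2T).$$

The action set $\mathcal A$ is finite, and its size enters no bound. The class $\mathcal F$ consists of $M$ known functions with values in $[0,1]$. We suppress the target context. The offline dataset, possibly empty, holds rewards at $n_0$ fixed context–action pairs, and the generator does not see it. In round $t=1,\dots,T$:

- The generator draws a list $A_t\in\mathcal A^N$, with conditional law $\nu_t$ given the past.
- The judge executes some $W_t\in A_t$ and observes a reward $R_t$.

The generator is *stationary* if $\nu_t=\nu$ for a fixed law $\nu$.

**Assumption 2.1 (Realizability).** *For some $f^\star\in\mathcal F$, each offline or online reward equals the value of $f^\star$ at its input plus independent $\mathcal N(0,1)$ noise.*

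The judge finally recommends $\widehat a$ and incurs a known loss $L(f^\star,\widehat a)\in[0,1]$, whose expectation is its *risk*. Simple regret is one example. The *error* is the risk for $L(f,a)=\mathbb I\{a\notin G^f_\epsilon\}$, where $G^f_\epsilon$ is the set of $\epsilon$-optimal actions of $f$.

For an $n$-round judge $\mathsf J$, let $r_f(\mathsf J,\nu)$ be its risk under model $f$ and stationary generator $\nu$. Our benchmark is
$$\mathfrak e_n^{\mathcal A}(\nu)=\inf_{\mathsf J}\max_{f\in\mathcal F}r_f(\mathsf J,\nu).$$
The infimum is over all randomized judges, so it allows knowledge of $\nu$ and unlimited computation. We write $\mathfrak e_n^{\mathcal P}$ when the recommendation must have been proposed, and $\mathfrak e_n^{\mathcal E}$ when it must have been executed.

The *disagreement profile* of a list law $\nu$ is the function
$$\Phi_\nu(w)=\mathbb E_{A\sim\nu}\max_{a\in A}\sum_{f,g}w(f,g)\big(f(a)-g(a)\big)^2,\qquad w\in\Delta(\mathcal F\times\mathcal F).$$

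**Assumption 2.2 (Stability).** *There are a known $b\ge1$ and an unknown list law $\nu$ such that $\Phi_\nu\le\Phi_{\nu_t}\le b\,\Phi_\nu$ for all $t$, almost surely.*

Every stationary generator satisfies this with $b=1$. A history-dependent generator can satisfy it even if it proposes entirely different actions over time. In that case our benchmark is the stationary law $\nu$.

## 3 A JUDGE THAT COMPETES WITH GENERATOR-AWARE JUDGES

### 3.1 Proposed Algorithm

**Simulating another judge.** Let $\mathsf J$ be an $n$-round judge designed for a list law $\nu'$. We give it the real offline data, virtual lists drawn from $\nu'$, and fabricated rewards. Before its $i$-th step we spend $k$ real rounds.

Let $\pi_i$ be the law of the $i$-th action of $\mathsf J$ given its virtual history, averaged over the next virtual list. Fix $\kappa\ge1$. In real round $t$ of block $i$, define
$$\rho_t(g)\propto\exp\Big(-\tfrac14\sum_{u<t}(R_u-g(W_u))^2\Big),$$
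$$y_t(f,a)=\sum_g\rho_t(g)(f(a)-g(a))^2,\qquad x_t(f)=\mathbb E_{a\sim\pi_i}\,y_t(f,a),$$
$$\omega_t(f)\propto\exp\Big(\sum_{u<t}\Big[\frac{x_u(f)}{4\kappa}-y_u(f,W_u)\Big]\Big).$$
Both $\rho_t$ and $\omega_t$ are distributions on $\mathcal F$, and rounds are counted from the start of the simulation.

If $f$ were true, $x_t(f)$ would be the prediction error on the virtual action, and $y_t(f,W_t)$ the error on the real one. Real errors are corrected by the rewards they produce. The weights $\omega_t$ therefore favor models whose virtual error has run ahead of their real error.

> **Algorithm 1: Simulation of $\mathsf J$**
>
> **Input.** Class $\mathcal F$, law $\nu'$, $n$-round judge $\mathsf J$, and parameters $k,\kappa$.
>
> **for** $i=1,\dots,n$ **do**
> 1. In each of the next $k$ real rounds, execute $W_t\in\operatorname{argmax}_{a\in A_t}\sum_f\omega_t(f)y_t(f,a)$.
> 2. Let $\bar g_i$ be the average of $\sum_g\rho_t(g)\,g$ over these rounds.
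> 3. Draw a virtual list from $\nu'$, let $\mathsf J$ select $\widetilde W_i$, and give it a reward drawn from $\mathcal N(\bar g_i(\widetilde W_i),1)$.
>
> **Output.** The recommendation of $\mathsf J$.

**Optimistic choice of the generator.** Fix $\eta\in(0,1/2)$ and set
$$B=e^{2/\eta^2},\qquad \kappa=1024\,b,\qquad m=\lfloor T/2\rfloor,\qquad \Lambda_1=40\kappa\log M+32c_0\Lambda,$$
where $c_0$ is the absolute constant of Lemma A.1.

> **Algorithm 2: Judge for an unknown generator**
>
> 1. Execute arbitrary actions for $m$ rounds. Let $\widehat\nu$ be the empirical law of the lists, and put $s(\nu')=\max_w\big(\Phi_{\nu'}(w)-32\Phi_{\widehat\nu}(w)\big)_+$.
> 2. Over integers $1\le n\le m/(80\kappa B)$, list laws $\nu'$, and $n$-round judges $\mathsf J$, minimize to within a factor $e^{1/m}$
> $$\Psi(n,\nu',\mathsf J)=\max_f r_f(\mathsf J,\nu')^{1-\eta}\,\exp\big\{Bn\big(s(\nu')+\Lambda_1/m\big)\big\}.$$
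> 3. Run Algorithm 1 on the selected triple with $k=\lfloor m/n\rfloor$.

If some permitted recommendation has zero loss under every model, the judge simply returns it. Otherwise the infimum in step 2 is positive (Appendix A.3), so the step is well defined.

### 3.2 Main Result

**Theorem 3.1 (Oracle Inequality).** *Suppose Assumptions 2.1 and 2.2 hold. Let $C_\eta=Cb\,e^{2/\eta^2}$ for a sufficiently large absolute constant $C$, and let $T\ge C_\eta$. For every $f^\star\in\mathcal F$, Algorithm 2 satisfies*
$$\mathbb E\,L(f^\star,\widehat a)\ \le\ \min_{1\le n\le T/C_\eta}\ \mathfrak e_n^{\mathcal A}(\nu)^{1-\eta}\exp\Big(\frac{C_\eta\Lambda n}{T}\Big).\tag{1}$$
*The same holds when both judges must recommend from a fixed known subset of $\mathcal A$.*

Consequently, if a generator-aware judge reaches risk $\delta$ in $n$ rounds, Algorithm 2 reaches $\delta^{1-2\eta}$ whenever
$$T\ \ge\ C_\eta\,n\Big(1+\frac{\Lambda}{\eta\log(1/\delta)}\Big).$$
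The overhead is a constant once $\log(1/\delta)\ge\Lambda$. The judge is given neither $n$ nor $\delta$, and the offline sample is not enlarged. The result is statistical: we do not claim that step 2 can be computed efficiently.

The main step is the following comparison of adaptive experiments.

**Theorem 3.2 (Simulation).** *Suppose Assumption 2.1 holds. Let $\kappa\ge1$ and $s\ge0$, and suppose that $\Phi_{\nu'}\le\kappa\,\Phi_{\nu_t}+s$ for all $t$, almost surely. If $k\ge40\kappa B$, then for every $n$-round judge $\mathsf J$, Algorithm 1 satisfies*
$$\mathbb E\,L(f^\star,\widehat a)\le r_{f^\star}(\mathsf J,\nu')^{1-\eta}\exp\Big(\frac{20\kappa B\log M}{k}+Bsn\Big).\tag{2}$$

The real and virtual generators need not share a single action. Theorem 3.1 follows because, up to a constant factor, the profile can be estimated from $m$ lists with additive error $O(\Lambda/m)$. The proofs are in Appendix A.

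The optimal error exponent can also be matched within a constant factor without searching beyond the proposed actions.

**Corollary 3.3.** *Suppose Assumption 2.1 holds and the generator is stationary. There is a judge that does not know $\nu$, recommends a proposed action, and has risk at most $M^{3/2}e^{\Lambda}\,\mathfrak e_n^{\mathcal P}(\nu)^{1-2\eta}$ for all $n\le T/C'_\eta$. The constant $C'_\eta$ depends only on $\eta$.*

### 3.3 Executed-Only Recommendations

In this subsection and in Section 4, there is no offline data and the risk is the error. Let $\mathcal B(a)=\{f:a\notin G_\epsilon^f\}$ be the models that must be ruled out before $a$ is safe. For a reference function $h:\mathcal A\to[0,1]$, define
$$\gamma_{\nu,h}(a)=\min_{w\in\Delta(\mathcal B(a))}\ \mathbb E_{A\sim\nu}\max_{a'\in A}\sum_f w(f)\big(f(a')-h(a')\big)^2,$$
with value $1$ if $\mathcal B(a)$ is empty. This is the rate at which fresh lists can verify $a$ when rewards follow $h$.

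**Verification rate.** Let $\Gamma=\Gamma(\mathcal F,\nu)$ be the largest $\gamma\in[0,1]$ such that
$$\mathbb P_{A\sim\nu}\Big(\max_{a\in A}\gamma_{\nu,h}(a)\ge\gamma\Big)\ge\gamma\quad\text{for every }h.\tag{3}$$

**Theorem 3.4.** *Suppose Assumption 2.1 holds and the generator is stationary. Algorithm 3 in Appendix B does not use $\nu$, recommends an executed action, and has error at most*
$$\exp\Big(C\Lambda-\frac{cT\,\Gamma}{\log(2M)}\Big),$$
*where $c,C>0$ are absolute constants. Given the maximum value of each model, it runs in time polynomial in $M,N,T$ and evaluates models only at proposed actions.*

**Using coverage.** The bounds above take the worst case over all of $\mathcal F$, including models that the generator does not cover. A coverage promise removes these. Let $\mathcal F_q=\{f:\nu(A\cap G^f_{\epsilon/2}\ne\emptyset)\ge q\}$.

**Corollary 3.5.** *Suppose the generator is stationary and $f^\star\in\mathcal F_p$ for a known $p$. With $T$ additional rounds and an additional risk of $Me^{-pT/12}$, the class $\mathcal F$ can be replaced by $\mathcal F_{p/4}$ in Theorem 3.1, Corollary 3.3, and Theorem 3.4.*

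Combining Theorem 3.1 of Anonymous (2027) with Theorem 4.1 below gives $\Gamma(\mathcal F_{p/4},\nu)\ge p\epsilon^2/(3072\,d)$. For stationary generators we therefore recover their exponent within $O(\log M)$.

The gain can be exponential, as a standard revealing-action example shows (Russo & Van Roy, 2014). Take $M=2^r$ arms of mean $1/2$, and let model $i$ raise arm $i$ by $2\epsilon$. Add $r$ probes whose means in $\{0,1/4\}$ spell $i$ in binary, and offer every action in every round. Optimism never executes a probe, so it needs $\Omega(M/\epsilon^2)$ rounds. On the other hand, rounding any $h$ at the probes spells an index $i$, and every other model differs from $h$ by at least $1/8$ at some probe. Hence $\Gamma\ge1/(64r)$, and Algorithm 3 needs only $\operatorname{polylog}M$ rounds.

## 4 LOWER BOUND

The proofs for this section are in Appendix C.

### 4.1 A Lower Bound for Every Class and Stationary Generator

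**Theorem 4.1.** *For every $\mathcal F$ and $\nu$ with $\Gamma<1/2$, and every $n\ge1$,*
$$\mathfrak e_n^{\mathcal E}(\nu)\ \ge\ \mathfrak e_n^{\mathcal P}(\nu)\ \ge\ M^{-2}e^{-6n\Gamma}.$$

Outside the easy case $\Gamma\ge1/2$, the optimal executed-only exponent thus lies between $c\Gamma/\log(2M)$ and $6\Gamma$, whether or not the generator is known. We do not know whether a black-box judge can come within a constant factor of it under this output rule.

### 4.2 The Restrictions in the Oracle Inequality Are Necessary

In each part below, the judge knows the family of generators but not which member it faces. Its error is the maximum over models and members.

**Theorem 4.2.** *Let $T\ge4$.*

*(a) (Logarithmic overhead.) There are a tolerance $\epsilon$, a class, and a family of stationary generators with $\Lambda=O(T^3\log^3T)$ such that each member has $\mathfrak e_n^{\mathcal A}\le\exp(-n/(128\log(20T)))$. Every $T$-round judge has error at least $1/4$.*

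*(b) (Output range.) For every integer $q\ge2$, there are a class with $M=T^q$ and a family of stationary generators with $N=1$ and $\epsilon=1/2$ such that each member has $\mathfrak e_{2q}^{\mathcal E}\le2/M$. Every $T$-round judge that recommends a proposed action has error at least $e^{-\sqrt{2\log T}}/(9T)$.*

*(c) (History dependence.) For $N\ge4$ and $\epsilon\le1/8$, there are two models and a family of history-dependent generators with coverage one such that a judge knowing the generator has error at most $e^{-(n-1)/128}$ after $n$ rounds. Every $T$-round judge has error at least $(1-\epsilon\sqrt T)/2-1/(N-3)$.*

Part (a) forces an overhead of $\Lambda^{1/3-o(1)}$ at constant error. Part (b) shows that, with restricted outputs, a comparison like Eq. (1) needs a prefactor polynomial in $M$. Anonymous (2027) found that the output range does not affect the leading worst-case rate. It does determine whether a black-box judge can follow the whole optimal error curve.

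## A PROOF OF THE MAIN RESULT

We repeatedly use $e^z\le1+2z$ and $e^{-z}\le1-z/2$ for $z\in[0,1]$.

### A.1 The Simulation Theorem

*Proof of Theorem 3.2.* Let $X=\sum_t x_t(f^\star)$ and $Y=\sum_t y_t(f^\star,W_t)$, both summed over the $kn$ real rounds.

**The real error is small.** For $g\in\mathcal F$ and $z=g(W_t)-f^\star(W_t)$, the Gaussian moment formula gives
$$\mathbb E\Big[e^{-\frac14\{(R_t-g(W_t))^2-(R_t-f^\star(W_t))^2\}}\,\Big|\,\text{past},W_t\Big]=e^{-z^2/8}\le1-z^2/9.\tag{4}$$
Let $Z_t$ be the sum over $g$ of the product of these exponentials up to round $t$. Then $Z_0=M$, and $Z_t\ge1$ because of the term $g=f^\star$.

The terms of $Z_{t-1}$ are proportional to $\rho_t$. By Eq. (4), round $t$ multiplies $Z$ by a factor of conditional mean at most $e^{-y_t(f^\star,W_t)/9}$. Hence
$$\mathbb E\,e^{Y/9}\le\mathbb E\big[Z_{kn}e^{Y/9}\big]\le M.\tag{5}$$

**The virtual error follows the real error.** Let $Z'_t=\sum_f\exp\sum_{u\le t}[x_u(f)/(4\kappa)-y_u(f,W_u)]$ and $w_t=\omega_t\otimes\rho_t$. Both $w_t$ and $x_t$ are fixed before $A_t$ is drawn.

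The virtual action belongs to a list drawn from $\nu'$, so $\sum_f\omega_t(f)x_t(f)\le\Phi_{\nu'}(w_t)$. By the choice of $W_t$, the conditional mean of $\sum_f\omega_t(f)y_t(f,W_t)$ equals $\Phi_{\nu_t}(w_t)$. Therefore
$$\mathbb E\Big[\frac{Z'_t}{Z'_{t-1}}\,\Big|\,\text{past}\Big]\le1+\frac{\Phi_{\nu'}(w_t)}{2\kappa}-\frac{\Phi_{\nu_t}(w_t)}2\le1+\frac s{2\kappa}.$$
Keeping only the term $f=f^\star$ gives $\mathbb E\,e^{X/(4\kappa)-Y}\le Me^{skn/(2\kappa)}$. Combine this with Eq. (5) by Hölder's inequality, with weights $1/10$ and $9/10$:
$$\mathbb E\,e^{X/(40\kappa)}\le M\,e^{skn/(20\kappa)}.\tag{6}$$

**Change of measure.** Let $P$ be the joint law of the offline data and the real and virtual histories. Let $Q$ be the law obtained when each virtual reward is drawn from $\mathcal N(f^\star(\widetilde W_i),1)$ instead, with all other kernels unchanged. Under $Q$, the virtual history is a true run of $\mathsf J$ against $(f^\star,\nu')$. Thus $\mathbb E_QL=r_{f^\star}(\mathsf J,\nu')$.

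Put $D=dP/dQ$ and $\lambda=(1-\eta)/\eta$. Since $L\le1$, Hölder's inequality gives
$$\mathbb E_PL\le\mathbb E_P\big[(L/D)^{1-\eta}D^{1-\eta}\big]\le(\mathbb E_QL)^{1-\eta}\,(\mathbb E_PD^\lambda)^\eta.\tag{7}$$

Write $D=\prod_iD_i$, with one factor per virtual reward, and let $z_i=\bar g_i(\widetilde W_i)-f^\star(\widetilde W_i)$. Given $\widetilde W_i$ and everything before it, the $P$-mean of $D_i^{2\lambda}$ is
$$e^{\lambda(2\lambda+1)z_i^2}\le1+Bz_i^2,$$
by convexity and $\lambda(2\lambda+1)\le2/\eta^2$. By Jensen's inequality, the mean of $z_i^2$ over $\widetilde W_i\sim\pi_i$ is at most the average of $x_t(f^\star)$ over block $i$. It follows that $\mathbb E_P[D^{2\lambda}e^{-BX/k}]\le1$.

Cauchy–Schwarz now gives $\mathbb E_PD^\lambda\le(\mathbb E_Pe^{BX/k})^{1/2}$. Since $40\kappa B/k\le1$, Jensen's inequality and Eq. (6) bound this by $\exp(20\kappa B\log M/k+Bsn)$. Substituting into Eq. (7) proves Eq. (2). □

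### A.2 Estimating the Disagreement Profile

**Lemma A.1.** *Fix vectors $u_a\in[0,1]^{\mathcal I}$ for $a\in\mathcal A$, with $|\mathcal I|\le M^2$. For $w\in\Delta(\mathcal I)$ put $\phi_w(A)=\max_{a\in A}\langle w,u_a\rangle$. Let $2\le m\le T$, let $\widehat\nu$ be the empirical law of $m$ consecutive lists, and let $\bar\nu$ be the average of their conditional laws. Let $\sigma$ be the least nonnegative number such that, for all $w$,*
$$\mathbb E_{\widehat\nu}\phi_w\le32\,\mathbb E_{\bar\nu}\phi_w+\sigma\qquad\text{and}\qquad\mathbb E_{\bar\nu}\phi_w\le32\,\mathbb E_{\widehat\nu}\phi_w+\sigma.$$
*There is an absolute constant $c_0$ such that $\mathbb P(m\sigma>c_0\Lambda+4x)\le e^{-x}/m$ for all $x\ge0$.*

*Proof.* Let $(P,Q)$ denote either ordering of $(\widehat\nu,\bar\nu)$. For a fixed set $E$ of lists, multiplying one-step moment bounds shows that $e^{m\widehat\nu(E)-2m\bar\nu(E)}$ and $e^{m\bar\nu(E)/2-m\widehat\nu(E)}$ have mean at most one. So with probability at least $1-2e^{-y}$, both orderings satisfy
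$$P(E)\le2Q(E)+2y/m.\tag{8}$$

For $j=1,\dots,J=\lceil\log_2m\rceil$, set
$$\theta_j=2^{-j},\qquad k_j=\lceil12\cdot2^j\log(Nm)\rceil,\qquad y_j=2k_j\log M+x+\log(2^{j+1}m).$$
There are at most $M^{2k_j}$ empirical distributions $w'$ of $k_j$ indices. By a union bound, with probability at least $1-e^{-x}/m$, Eq. (8) holds with $y=y_j$ for all $j$ and all sets $E=\{\phi_{w'}>\theta_j/2\}$. Work on this event.

Fix $w$, and let $w'$ be the empirical distribution of $k_j$ independent draws from $w$. Multiplicative Chernoff bounds give two facts about any list $A$.

- If $\phi_w(A)>\theta_j$, then $\phi_{w'}(A)>\theta_j/2$ with probability at least $1-e^{-k_j\theta_j/8}\ge1/2$.
- If $\phi_w(A)\le\theta_j/4$, then $\phi_{w'}(A)>\theta_j/2$ with probability at most $Ne^{-k_j\theta_j/12}\le1/m$.

Averaging Eq. (8) over $w'$ therefore yields
$$P(\phi_w>\theta_j)\le4\,Q(\phi_w>\theta_j/4)+4(1+y_j)/m.$$
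Every $z\in[0,1]$ satisfies $z\le\theta_J+\sum_j\theta_j\mathbb I\{z>\theta_j\}$ and $\sum_j\theta_j\mathbb I\{z>\theta_j/4\}\le8z$. Multiplying by $\theta_j$ and summing gives
$$\mathbb E_P\phi_w\le32\,\mathbb E_Q\phi_w+\frac{5+4\sum_j\theta_jy_j}{m}.$$
Finally $\theta_jk_j\le12\log(Nm)+1$, so $\sum_j\theta_jy_j\le x+O(\Lambda)$. □

### A.3 Proof of the Oracle Inequality

*Proof of Theorem 3.1.* We may assume that $\ell_0=\min_a\sum_fL(f,a)>0$, the minimum being over permitted recommendations. Run any $n$-round judge with all reward means equal to zero. Some $f$ then has expected loss at least $\ell_0/M$. Cauchy–Schwarz gives $r_f\ge(\ell_0/M)^2e^{-n-n_0}$, so $\inf\Psi>0$.

Apply Lemma A.1 to the first $m$ lists, with $u_a(f,g)=(f(a)-g(a))^2$. Put $\zeta=(m\sigma-c_0\Lambda)_+$. Integrating the tail bound gives $\mathbb E\,e^{\zeta/8}\le1+1/m$.

Assumption 2.2 gives $\Phi_\nu\le\Phi_{\bar\nu}\le b\,\Phi_{\nu_t}$ for every later round $t$. Hence $s(\nu)\le\sigma$, and every list law $\nu'$ satisfies
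$$\Phi_{\nu'}\le32\,\Phi_{\widehat\nu}+s(\nu')\le\kappa\,\Phi_{\nu_t}+32\sigma+s(\nu').$$

Condition on the first $m$ rounds. This fixes the selected triple $(\widehat n,\nu',\mathsf J)$ and does not change the law of the offline data. Since $k\ge m/(2\widehat n)\ge40\kappa B$, Theorem 3.2 bounds the conditional risk by
$$\Psi(\widehat n,\nu',\mathsf J)\,\exp(32B\widehat n\zeta/m).$$

Now fix $n\le T/C_\eta$. For large $C$ this $n$ is allowed in step 2. Comparing with the triples that use the law $\nu$ gives
$$\Psi(\widehat n,\nu',\mathsf J)\le e^{1/m}\,\mathfrak e_n^{\mathcal A}(\nu)^{1-\eta}\exp\big(Bn(c_0\Lambda+\Lambda_1+\zeta)/m\big).$$
The total coefficient of $\zeta$ in the last two displays is at most $33/(80\kappa)<1/8$. Taking expectations, the risk is at most
$$\mathfrak e_n^{\mathcal A}(\nu)^{1-\eta}\exp\Big(\frac{2+Bn(c_0\Lambda+\Lambda_1)}{m}\Big).$$
Since $\Lambda_1=O(b\Lambda)$ and $m\ge T/3$, this proves Eq. (1). The argument is the same for any fixed set of permitted recommendations. □

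## B ADDITIONAL GUARANTEES

### B.1 Proposed-Only Recommendations

*Proof of Corollary 3.3.* Let $U$ be the set of actions proposed in the first $\lfloor T/2\rfloor$ rounds. Run Algorithm 2 on the remaining rounds with recommendations restricted to $U$, and write $\mathfrak e^U$ for its benchmark. Put $k=\lceil40B\rceil$ and $C'_\eta=2kC_\eta$. For $n\le T/C'_\eta$, Theorem 3.1 bounds the conditional risk by $e^\Lambda(\mathfrak e^U_{kn})^{1-\eta}$.

Let $\mathsf J$ be an $n$-round proposed-only judge with worst-case risk $r$ against $\nu$. Apply Algorithm 1 to it with $\nu'=\nu$ and $\kappa=1$, taking the first $n$ observed lists as the virtual lists. For fixed values of those lists, this is a generator-aware $kn$-round judge with output in $U$.

By Theorem 3.2 with $s=0$, its risk under each model, averaged over the lists, is at most $M^{1/2}r^{1-\eta}$. Summing over models gives $\mathbb E\,\mathfrak e^U_{kn}\le M^{3/2}r^{1-\eta}$. Jensen's inequality and $(1-\eta)^2\ge1-2\eta$ finish the proof. □

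### B.2 Executed-Only Recommendations

Let $K=\lfloor\log_{4/3}M\rfloor+1$ and $m=\lfloor T/(3K)\rfloor$. If $m<2$, the judge recommends $W_1$.

> **Algorithm 3: Judge by verification**
>
> Start with $V=\mathcal F$ and repeat the following phase.
> 1. Let $h$ be a pointwise median of $V$. Watch $m$ lists, and let $\widehat\nu$ be their empirical law.
> 2. For $m$ rounds, execute the listed action with the largest $\gamma_{\widehat\nu,h}$. Let $a^\circ$ have the largest value among these actions. If $\mathcal B(a^\circ)=\emptyset$, recommend $a^\circ$.
> 3. For $m$ rounds, execute the listed action $a$ maximizing $\sum_{f\in\mathcal B(a^\circ)}e^{-\|f-h\|^2}(f(a)-h(a))^2$. Here $\|\cdot\|^2$ is the sum of squares over the actions executed so far in this step.
> 4. Let $I=\min_{f\in\mathcal B(a^\circ)}\|f-h\|^2$, and let $\widehat g\in V$ minimize the squared loss on the data of step 3. If $\|\widehat g-h\|^2\le I/4$, recommend $a^\circ$. Otherwise replace $V$ by $V'=\{f\in V:\|f-\widehat g\|^2\le I/16\}$.

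Each value $\gamma_{\widehat\nu,h}(a)$ is a linear program with at most $M+m$ variables and $O(mN+M)$ constraints. This gives the running time.

*Proof of Theorem 3.4.* **Number of phases.** Suppose a phase ends without a recommendation and $|V'|\ge3|V|/4$. At any action, at least half of $V$ is at least as far from $\widehat g$ as the median $h$ is. At least $|V|/4$ of these models lie in $V'$. Hence
$$\|h-\widehat g\|^2\le\frac4{|V|}\sum_{f\in V'}\|f-\widehat g\|^2\le I/4,$$
a contradiction. So $|V'|<3|V|/4$. Since $\widehat g\in V'$, the algorithm stops within $K$ phases.

**One phase.** We may assume $c_0\Lambda\le m\Gamma/1000$, because otherwise the claimed bound is at least one for suitable constants. Condition on the past, and suppose $f^\star\in V$.

Apply Lemma A.1 to step 1, with $u_a(f)=(f(a)-h(a))^2$ and $x=m\Gamma/1000$. Except with probability $e^{-x}$, we have $\sigma\le\Gamma/200$. At every action, each of $\gamma_{\nu,h}$ and $\gamma_{\widehat\nu,h}$ is then at most 32 times the other plus $\sigma$.

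By Eq. (3), except with probability $e^{-m\Gamma}$, step 2 is offered an action with $\gamma_{\nu,h}\ge\Gamma$. In that case
$$\gamma_{\nu,h}(a^\circ)\ge\frac1{32}\Big(\frac{\Gamma-\sigma}{32}-\sigma\Big)\ge\frac\Gamma{2000}.$$

Each round of step 3 multiplies $\sum_{f\in\mathcal B(a^\circ)}e^{-\|f-h\|^2}$ by a factor of conditional mean at most $1-\gamma_{\nu,h}(a^\circ)/2$. By Markov's inequality, $I>m\Gamma/8000$ except with probability $Me^{-m\Gamma/8000}$.

Let $S(g)$ be the squared loss of $g$ in step 3. By Eq. (4), $\exp\{(S(f^\star)-S(g))/4+\|g-f^\star\|^2/8\}$ has mean one for each $g$. Since $S(\widehat g)\le S(f^\star)$, we get $\mathbb P(\|\widehat g-f^\star\|^2>y)\le Me^{-y/8}$. Take $y=m\Gamma/128000$.

Outside these four events, $I>0$ and $\|\widehat g-f^\star\|^2\le I/16$. If the phase continues, then $f^\star\in V'$. If it recommends $a^\circ$, then $\|f^\star-h\|\le\frac34\sqrt I<\sqrt I$, so $f^\star\notin\mathcal B(a^\circ)$ and the recommendation is correct. A union bound over the phases gives error at most $4KM\exp(-m\Gamma/1024000)$, which has the stated form. □

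### B.3 Screening by Coverage

*Proof of Corollary 3.5.* Watch $T$ lists, and keep each model $f$ for which at least $pT/2$ of them meet $G^f_{\epsilon/2}$. By Chernoff bounds, $f^\star$ is dropped with probability at most $e^{-pT/8}$. Each model outside $\mathcal F_{p/4}$ is kept with probability at most $e^{-pT/12}$. Run the judge on the retained class in fresh rounds. Shrinking the class cannot increase the benchmark risks or decrease $\Gamma$. □

## C PROOFS OF THE LOWER BOUNDS

### C.1 The Verification Rate

*Proof of Theorem 4.1.* Take $\gamma\in(\Gamma,1/2]$ and a function $h$ violating Eq. (3). Run any proposed-only judge with reward means $h$, and define
$$J(f)=\sum_{t\le n}\mathbb E_h\big[(f(W_t)-h(W_t))^2\mid\text{history before }A_t\big].$$

With probability at least $(1-\gamma)^n\ge e^{-2\gamma n}$, every proposed action has $\gamma_{\nu,h}<\gamma$. On this event, let $w$ attain the minimum that defines $\gamma_{\nu,h}(\widehat a)$. Then $\sum_fw(f)J(f)\le n\gamma$, so some $f\in\mathcal B(\widehat a)$ has $J(f)\le n\gamma$. Hence, for some fixed $f$, the event $E=\{f\in\mathcal B(\widehat a),\ J(f)\le n\gamma\}$ has $\mathbb P_h(E)\ge e^{-2\gamma n}/M$.

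Let $D=d\mathbb P_h/d\mathbb P_f$. Given $W_t$, its $t$-th factor has $\mathbb P_h$-mean $e^{z^2}\le1+2z^2$, where $z=f(W_t)-h(W_t)$. Thus $\mathbb E_h[De^{-2J(f)}]\le1$. By Cauchy–Schwarz,
$$\mathbb P_h(E)^2\le\mathbb P_f(E)\,\mathbb E_h[D\,\mathbb I_E]\le\mathbb P_f(E)\,e^{2n\gamma}.$$
The judge fails under $f$ on $E$, so its error is at least $M^{-2}e^{-6n\gamma}$. Let $\gamma\downarrow\Gamma$. □

### C.2 Logarithmic Overhead

*Proof of Theorem 4.2(a).* **Construction.** Put $\epsilon=1/(8\sqrt{\log(20T)})$, $\alpha=1/(10T^2)$, and $K=100\alpha^{-T}$. A sign vector $v\in\{\pm1\}^K$ gives the actions $(i,\pm)$ the means $1/2\pm\epsilon v_i$. There is also a dummy action of mean zero.

Let $\mathcal F$ be the support of a $(T+1)$-wise independent uniform distribution on sign vectors. Polynomials of degree at most $T$ over a binary field give one with $M\le(2K)^{T+1}$.

Generator $\nu_j$ always offers the pair $(j,\pm)$. It offers each other pair independently with probability $\alpha$, and fills the remaining slots of a list of size $N=2K$ with the dummy. Then $\Lambda=O(T^3\log^3T)$. A judge that knows $j$ tests $v_j$ and has error at most $e^{-n\epsilon^2/2}$.

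**The persistent pair is hidden.** Let $\nu_0$ offer every pair independently with probability $\alpha$. For uniform $j$, the likelihood ratio of the $T$ lists relative to $\nu_0$ is
$$K^{-1}\sum_j\alpha^{-T}\,\mathbb I\{\text{pair }j\text{ is in every list}\}.$$
Its variance is at most $\alpha^{-T}/K=1/100$. The total variation distance is therefore at most $1/20$.

**Error under $\nu_0$.** Draw $v$ from the distribution above. The interaction and the evaluation of $\widehat a$ read at most $T+1$ coordinates, so the error is the same as for uniform $v$.

With probability at least $0.8$, no pair is executed twice and every reward from a pair lies within $\epsilon+\sqrt{2\log(20T)}$ of $1/2$. On this event, the posterior log-odds of each coordinate is at most $2\epsilon(\epsilon+\sqrt{2\log(20T)})\le1/2$ in absolute value. Every recommendation then fails with conditional probability at least $1/(1+e^{1/2})>0.377$. The error against a random $\nu_j$ is at least $0.8\cdot0.377-0.05>1/4$. □

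### C.3 Output Range

*Proof of Theorem 4.2(b).* Take $\mathcal A=\{1,\dots,M\}$ and $f_i(a)=\mathbb I\{a\ne i\}$. Generator $\nu_j$ proposes $j$ with probability $1/T$ and a uniform action otherwise.

A judge that knows $j$ recommends the first proposal different from $j$, if there is one. With $2q$ rounds, its error is at most $1/(M-1)$ under $f_i$ for $i\ne j$. Under $f_j$ it is at most $(2/T)^{2q}\le1/M$.

Let $P_j$ be the law of a $T$-round interaction under $(f_j,\nu_j)$. Let $P_0$ use uniform proposals and rewards $R_t=1+\xi_t$ with standard Gaussian $\xi_t$. Under $P_0$, the proposals are distinct with probability at least $1/2$, independently of the noise. When they are distinct and $W_t=j$,
$$\frac{dP_j}{dP_0}\ge\Big(1-\frac1T\Big)^{T-1}\frac MT\,e^{-\xi_t-1/2}\ge\frac M{T}\,e^{-3/2-\max_u\xi_u}.$$
The recommendation is one of the proposals, so
$$\frac1M\sum_jP_j(\widehat a=j)\ge\frac{e^{-3/2}}{2T}\,\mathbb E\,e^{-\max_u\xi_u}\ge\frac{e^{-\sqrt{2\log T}}}{9T}.$$
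The last step uses Jensen's inequality and $\mathbb E\max_u\xi_u\le\sqrt{2\log T}$. □

### C.4 History Dependence

*Proof of Theorem 4.2(c).* Take two arms with means $1/2\pm\epsilon$, exchanged between the two models. Add a probe whose mean is $0$ under one model and $1/4$ under the other, and $N-3$ dummies of mean zero. Every list contains both arms and all dummies. Its last slot holds the probe if the first executed action was a secret dummy, and repeats a fixed dummy otherwise.

A judge that knows the secret obtains $n-1$ probe rewards, so its error is at most $e^{-(n-1)/128}$. For a uniformly random secret, any other judge unlocks the probe with probability at most $1/(N-3)$. If the probe is never offered, the transcripts under the two models have KL divergence at most $2\epsilon^2T$. Pinsker's inequality then gives average error at least $(1-\epsilon\sqrt T)/2$, and subtracting the unlocking probability proves the claim. □
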